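# Online Optimization with Filtered Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization for loss sequences with temporal structure. Chiang et al. (2012) obtained a regret of $O(\sqrt{D_2})$ for linear and smooth convex losses, where the deviation $D_2$ adds up the squared differences of consecutive gradients. We show that this difference can be replaced by any combination of $k+1$ consecutive gradients with a unit coefficient vector, chosen in hindsight. With one gradient per round, the regret is at most $1+\varepsilon$ times the square root of the resulting quantity, plus a term independent of the horizon $T$. The quantity never exceeds $D_2/2$. On some classes of sequences, our regret is polylogarithmic while the prediction-error bound is $T^{0.49}$ for every predictor. Matching lower bounds show that the minimax regret on the unit ball is asymptotically $\sqrt{D_2/2}$, and that for prediction with expert advice it is asymptotically $\sqrt{D_\infty\ln N}$.

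**Keywords:** Online Learning, Regret, Convex Optimization, Deviation, Filters.

## 1. Introduction

In online convex optimization, a player makes $T$ decisions from a convex set $\mathcal X$, which we take to lie in the unit ball of $\mathbb R^N$. After choosing $x_t$, the player pays $f_t(x_t)$ for a convex function $f_t$ and sees the gradient $\ell_t=\nabla f_t(x_t)$. The regret compares the total payment with that of the best fixed decision. For gradients of norm at most one, the optimal regret has order $\sqrt T$ (Zinkevich, 2003; Abernethy et al., 2008).

Structured sequences allow a smaller regret. Hazan and Kale (2008) replaced $T$ by the variation of linear losses around their mean. Chiang et al. (2012) introduced the $L_p$-deviation

$$D_p=\sum_{t=1}^T\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_p^2,$$

with $f_0=0$. They proved a regret of $O(\sqrt{D_2})$ for linear and smooth convex losses, and of $O(\sqrt{D_\infty\ln N})$ for $N$ experts. Rakhlin and Sridharan (2013) recast the method as one that uses a prediction, or hint, $h_t$ of the next gradient. With a tuned learning rate, optimistic follow-the-regularized-leader has regret at most

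$$\sqrt E\quad\text{whenever}\quad\sum_{t=1}^T\|\ell_t-h_t\|_2^2\le E\tag{1}$$

(see Orabona, 2019). For linear losses this gives $\sqrt{D_2}$, and the entropic version gives $\sqrt{2D_\infty\ln N}$.

The deviation bound has since been extended to unknown curvature (Yan et al., 2024; Yu and Zhao, 2026), Hölder smoothness (Zhao et al., 2025), unbounded domains (Zhao et al., 2026), interval regret (Xie et al., 2026), and bandit feedback (Yu et al., 2026; Zhang, 2026). For the original problem, these extensions keep a leading term of order $\sqrt{D_2}$.

In this paper we replace the deviation by a smaller quantity. A *filter of order $k$* is a vector $a=(a_0,\dots,a_k)$ with $\|a\|_2=1$. With $f_t=0$ for $t\le0$, define

$$D_p(a)=\sum_{t=1}^T\max_{x\in\mathcal X}\Big\|\sum_{i=0}^k a_i\nabla f_{t-i}(x)\Big\|_p^2,\qquad F_p^k=\min_aD_p(a).\tag{2}$$

We call $F_p^k$ the *deviation floor*. The filter $(1,-1)/\sqrt2$, padded with zeros, shows that $F_p^k\le D_p/2$ for all $k\ge1$.

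The normalization is what separates the floor from a prediction error, which corresponds to $a_0=1$. For linear losses, if the predictor $h_t=\sum_{j=1}^kb_j\ell_{t-j}$ has total squared error $E$, then $F_2^k\le E/(1+\|b\|_2^2)$. For $k$-th order differences the divisor is $\binom{2k}{k}$.

Our main result, Theorem 12, is that for $\lambda$-smooth convex losses with gradients of norm at most one and $F_2^k\le D$, one gradient per round suffices for a regret of

$$(1+\varepsilon)\sqrt D+86(N+\lambda)k^2/\varepsilon,\qquad 0<\varepsilon\le1.\tag{3}$$

The algorithm is not told the filter. On the unit ball, $N$ can be replaced by $3$. At the cost of a constant factor, neither $D$ nor $k$ needs to be known. We draw three conclusions.

First, the losses need not be predictable. For linear losses, the regret is controlled by the average energy of the sequence in any one frequency band (Corollary 15). For binomial moving averages of arbitrary losses, our regret is $O((N+\lambda)\ln^2T)$, while (1) can be forced above $T^{0.49}$ whatever the hints are (Proposition 16).

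Second, we obtain the exact leading constants in the square-root bounds of Chiang et al. The minimax regret is asymptotically $\sqrt{D_2/2}$ on the unit ball of any dimension $N\ge2$, and $\sqrt{D_\infty\ln N}$ for experts. The constant is optimal for every filter on the ball. Moreover, no bound that depends only on the first $k$ autocorrelations of the losses can have a smaller leading term on all feasible sets (Theorem 9).

Third, for general feasible sets, the additive term in (3) must depend on the dimension. On the nonnegative part of the unit ball, the minimax regret is asymptotically $\sqrt{D_2}$ when $N$ is much larger than $D_2$ (Theorem 10). For linear losses and a known horizon we reduce the factor $N$ to $\sqrt N$ times a logarithmic factor, and $\sqrt N$ is necessary.

The idea is easiest to see without constraints. If we play $x_t=-\eta(\ell_1+\dots+\ell_{t-1}+h_t)$, then for any $x^*$ in the unit ball,

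$$\sum_t\langle\ell_t,x_t-x^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\big(\|\ell_t\|_2^2-2\langle\ell_t,h_t\rangle\big).$$

Let $\rho_j=\sum_{i=0}^{k-j}a_ia_{i+j}$ be the autocorrelations of a filter $a$, and let $\ell_t=0$ outside the $T$ rounds. Expanding the square gives

$$\sum_{t=1}^{T+k}\Big\|\sum_{i=0}^ka_i\ell_{t-i}\Big\|_2^2=\sum_{t=1}^T\Big(\|\ell_t\|_2^2+2\sum_{j=1}^k\rho_j\langle\ell_t,\ell_{t-j}\rangle\Big).\tag{4}$$

So the hint $h_t=-\sum_j\rho_j\ell_{t-j}$ yields the filtered deviation, even when it predicts $\ell_t$ poorly. For first differences, it is half of the previous gradient.

This cancellation takes place across rounds, and projections onto $\mathcal X$ can destroy it. We preserve it by using a potential whose Hessian changes by a factor close to one over $k$ rounds. Then (4) holds approximately in the local norm of the Hessian. Slightly enlarging the hint creates a negative term, which pays for this approximation, for learning the filter, and for evaluating gradients at different points.

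Several ingredients have precedents. The closest is the bound of Cutkosky (2019) for unconstrained linear losses, in terms of $\sum_t(\|\ell_t-h_t\|^2-\|h_t\|^2)$. Together with (4), it would give a fixed-filter bound in that setting up to logarithmic factors. Dekel et al. (2017) and Bhaskara et al. (2020) exploit correlated hints on curved sets. Daskalakis et al. (2021) use a negative local-norm term for optimistic multiplicative updates. Cancellation across rounds also underlies alternating regret (Cevher et al., 2023; Hait et al., 2025), which concerns losses of the special form $g_t+g_{t-1}$, and for which we claim no improvement. Smoothing a potential by noise, and the link to differential privacy, come from Abernethy et al. (2014, 2019). Cancelling the smoothness error with a negative term is the idea of Chiang et al. (2012). We do not address their logarithmic bound for strictly convex losses.

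## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and for $H\succeq0$ we put $\|v\|_H^2=v^\top Hv$. The following fact is proved in Appendix A.

**Proposition 1** *If $H\succeq0$ and $(1-\delta)H\preceq H'\preceq(1+\delta)H$, then for all $u,v$,*

$$|u^\top(H'-H)v|\le\tfrac\delta2\big(\|u\|_H^2+\|v\|_H^2\big).$$

The feasible set $\mathcal X$ is a nonempty closed convex subset of the Euclidean unit ball, and the regret is

$$\sum_{t=1}^Tf_t(x_t)-\min_{x^*\in\mathcal X}\sum_{t=1}^Tf_t(x^*).$$

By convexity, it is at most the *linearized regret* $\max_{x^*\in\mathcal X}\sum_t\langle\ell_t,x_t-x^*\rangle$. We identify a linear loss with its gradient.

An unmarked norm $\|\cdot\|$ is the $L_2$-norm, except in the expert problem, where it is the $L_\infty$-norm. We assume throughout that $\|\nabla f_t(x)\|\le1$ on $\mathcal X$. A different known bound is handled by rescaling and affects only the additive terms. For a filter $a$, write $\rho=(\rho_1,\dots,\rho_k)$. By the Cauchy–Schwarz inequality, $|\rho_j|\le1$ and $\|a\|_1^2\le k+1$.

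Given an order $k\ge1$ and an accuracy $\varepsilon\in(0,1]$, set

$$\delta=\frac{\varepsilon}{28k},\qquad\kappa=\frac{\varepsilon}{60k^2}.$$

Since $e^x\le1+\frac{31}{30}x$ on $[0,\frac1{30}]$, we have $e^{2k\kappa}\le1+\delta$.

**Definition 2** *A convex, twice continuously differentiable function $\Phi:\mathbb R^N\to\mathbb R$ is an $\eta$-stable potential if*

1. *$v^\top\nabla^2\Phi(y)v\le\eta\|v\|^2$ for all $y,v$, and*
2. *$\nabla^2\Phi(y')\preceq(1+\delta)\nabla^2\Phi(y)$ whenever $\|y-y'\|\le2k$.*

*It is feasible if $\nabla\Phi(y)\in\mathcal X$ for all $y$. Its penalty is*

$$W(\Phi)=\sup_{x^*\in\mathcal X,\;y\in\mathbb R^N}\big(\Phi(0)-\Phi(y)+\langle x^*,y\rangle\big).$$

Exchanging $y$ and $y'$ in the second condition gives $\nabla^2\Phi(y')\succeq(1-\delta)\nabla^2\Phi(y)$. Hence Proposition 1 applies to Hessians at distance at most $2k$.

## 3. Meta Algorithm

Our algorithms are instances of Algorithm 1, which takes an $\eta$-stable potential $\Phi$. Its hint is a combination of the last $k$ gradients, with coefficients learned by gradient ascent. We assume that derivatives of $\Phi$ can be evaluated exactly. They have a closed form on the simplex and are integrals for general sets.

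> **Algorithm 1** FILTER algorithm
>
> 1. Start from $y_1=0\in\mathbb R^N$ and $c_1=0\in\mathbb R^k$.
> 2. For $t=1,\dots,T$:
>    - (a) Form $h_t=\sum_{j=1}^kc_t(j)\ell_{t-j}$ and play $x_t=\nabla\Phi(y_t-h_t)$.
>    - (b) Observe $\ell_t=\nabla f_t(x_t)$. With $H_t=\nabla^2\Phi(y_t)$, let $z_t(j)=\ell_t^\top H_t\ell_{t-j}$ for $j\in[k]$.
>    - (c) Set $y_{t+1}=y_t-\ell_t$, and let $c_{t+1}$ be the projection of $c_t+(\delta/\eta)z_t$ onto $[-2,2]^k$.

The lemmas of this section hold for arbitrary vectors $\ell_t$ of norm at most one, and they do not use feasibility. Outside $[T]$ we set $\ell_t=0$ and extend $y_t$ and $H_t$ accordingly. Define

$$q_t=\|\ell_t\|_{H_t}^2,\qquad Q=\sum_{t=1}^Tq_t.$$

We have $\|h_t\|\le2k$ and $\|y_s-y_t\|\le|s-t|$. Stability therefore gives

$$\|\ell_s\|_{H_t}^2\le(1+\delta)q_s\le2q_s\quad\text{for }|s-t|\le k.\tag{5}$$

The next two lemmas, proved in Appendix B, isolate the gain from the hints and bound the cost of learning their coefficients.

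**Lemma 3** *For every $x^*\in\mathcal X$,*

$$\sum_{t=1}^T\langle\ell_t,x_t-x^*\rangle\le W(\Phi)+\Big(\frac{1+\delta}2+3k\delta\Big)Q-\sum_{t=1}^T\langle c_t,z_t\rangle.$$

**Lemma 4** *For every $c\in[-2,2]^k$,*

$$\sum_{t=1}^T\langle c-c_t,z_t\rangle\le\frac{2k\eta}\delta+\frac{k\delta}2Q.$$

The key step is a version of (4) for the changing norms.

**Lemma 5** *Let $a$ be a filter of order $k$ and $u_t=\sum_{i=0}^ka_i\ell_{t-i}$. Then*

$$Q+2\sum_{t=1}^T\langle\rho,z_t\rangle\le\sum_{t=1}^{T+k}\|u_t\|_{H_t}^2+3k\delta Q.$$

**Proof** Expand the sum on the right as

$$\sum_{i,i'=0}^ka_ia_{i'}\sum_{t=1}^{T+k}\ell_{t-i}^\top H_t\ell_{t-i'}.$$

Fix $i,i'$, and put $j=|i-i'|$ and $s=t-\min\{i,i'\}$. The inner summand is $\ell_s^\top H_t\ell_{s-j}$. By Proposition 1 and (5), replacing $H_t$ with $H_s$ changes it by at most $\frac\delta2(q_s+2q_{s-j})$. The total change is thus at most $\frac32\delta\|a\|_1^2Q\le3k\delta Q$.

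After the replacement, the inner sum equals $Q$ if $j=0$ and $\sum_{s=1}^Tz_s(j)$ otherwise. The coefficients $a_ia_{i'}$ add up to $1$ for $j=0$ and to $2\rho_j$ for $j\ge1$, which gives the left side. ■

**Lemma 6** *For every filter $a$ of order $k$ and every $x^*\in\mathcal X$,*

$$\sum_{t=1}^T\langle\ell_t,x_t-x^*\rangle\le W(\Phi)+\frac{(1+\varepsilon)\eta}2\sum_{t=1}^T\|u_t\|^2+\frac{57k^2\eta}\varepsilon-\frac\varepsilon4Q.$$

**Proof** Take $c=-(1+\varepsilon)\rho\in[-2,2]^k$. Lemma 5 gives

$$-\sum_{t=1}^T\langle c,z_t\rangle\le\frac{1+\varepsilon}2\Big(\sum_{t=1}^{T+k}\|u_t\|_{H_t}^2-Q\Big)+3k\delta Q.$$

Combine this with Lemmas 3 and 4. The total coefficient of $Q$ is

$$\frac{1+\delta}2+3k\delta+\frac{k\delta}2-\frac{1+\varepsilon}2+3k\delta\le-\frac\varepsilon2+7k\delta=-\frac\varepsilon4.$$

Next, $\|u_t\|_{H_t}^2\le\eta\|u_t\|^2$. For $t>T$, the vector $u_t$ involves at most $k$ nonzero gradients, so $\|u_t\|^2\le k$. These $k$ terms contribute at most $\eta k^2$. Finally, $2k\eta/\delta=56k^2\eta/\varepsilon$. ■

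## 4. Linear Loss Functions

For linear losses, $\sum_{t\le T}\|u_t\|_p^2=D_p(a)$. We may therefore apply Lemma 6 with the best filter and discard its negative term. It remains to find stable potentials with small penalties.

### 4.1. Online Linear Optimization Problem

We smooth the potential of Euclidean regularization. Let $Z$ have density $p(z)\propto e^{-\kappa\|z\|_2}$ on $\mathbb R^N$, and choose

- $\Phi(y)=\mathbb E\,\Psi(y+Z)$, where $\Psi(y)=\max_{x\in\mathcal X}\big(\langle x,y\rangle-\frac1{2\eta}\|x\|_2^2\big)$.

The following lemma is proved in Appendix C.1.

**Lemma 7** *This potential is feasible and $\eta$-stable, and*

$$W(\Phi)\le\frac1{2\eta}+\frac{3600\,\eta N^2k^4}{\varepsilon^2}.$$

*If $\mathcal X$ is the unit ball, there is such a potential with $N$ replaced by $3$ in this bound.*

**Theorem 8** *Suppose that the losses are linear and $F_2^k\le D$. With a suitable $\eta$, the regret of our algorithm is at most*

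$$(1+\varepsilon)\sqrt D+86Nk^2/\varepsilon.$$

*On the unit ball, $N$ can be replaced by $3$. For any $\mathcal X$, if $T$ is known, a variant of the algorithm replaces $N$ by $O\big(\sqrt{N\ln(2kT/\varepsilon)}\big)$.*

**Proof** Let $R$ be the displayed bound and take $\eta=1/R$. By Lemmas 6 and 7, the regret is at most

$$\frac R2+\frac1{2R}\Big((1+\varepsilon)D+\frac{7200N^2k^4}{\varepsilon^2}+\frac{114k^2}\varepsilon\Big).$$

As $7200+114\le86^2$, the expression in parentheses is at most $R^2$. The same calculation applies to the ball with $3$ in place of $N$. The last claim is proved in Appendix C.2. ■

To describe the sense in which this is optimal, define the *autocorrelation matrix* $\Gamma$ of the losses by

$$\Gamma(i,j)=\sum_{t=1}^T\langle f_t,f_{t-|i-j|}\rangle,\qquad0\le i,j\le k.$$

By (4), $D_2(a)\le a^\top\Gamma a$, so $F_2^k\le\lambda_{\min}(\Gamma)$. This smallest eigenvalue is the white-noise level in the decomposition of Pisarenko (1973). The next theorem is proved in Appendix C.3.

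**Theorem 9** *The following hold for every algorithm, even a randomized one.*

*(a) Let $\mathcal X$ be the unit ball with $N\ge2$. For every filter $a$ of order $k$ and all $T\ge D\ge2$, some linear loss sequence with $D_2(a)\le D$ forces expected regret at least $\sqrt D-O(kD^{1/4})$.*

*(b) Let $N\ge k+3$ and let $\mathcal X$ be the unit ball of $\mathbb R^{N-1}\times\{0\}$. Let $\Gamma$ be any positive definite symmetric Toeplitz matrix of size $k+1$, and let $0<D<\lambda_{\min}(\Gamma)$. For all large $T$, some linear loss sequence with autocorrelation matrix exactly $\Gamma$ forces expected regret at least $\sqrt D$.*

Now take $k=1$, $a=(1,-1)/\sqrt2$ and $\varepsilon=D_2^{-1/4}$. Theorems 8 and 9(a) show that on the unit ball, for $T\ge D_2\ge4$, the minimax regret under a deviation budget $D_2$ is

$$\sqrt{D_2/2}\pm O\big(D_2^{1/4}\big),\tag{6}$$

uniformly in $N\ge2$. One might hope for a dimension-free upper bound of this form on every feasible set. The following theorem, proved in Appendix C.4, rules that out.

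**Theorem 10** *For every $\gamma\in(0,1)$ there are $c,C>0$ such that the following holds for all $N\ge C$, $T\ge CN$ and $D\le cN$. On the nonnegative part of the unit ball, every algorithm has expected regret at least $(1-\gamma)\sqrt D$ on some linear loss sequence with $D_2\le D$.*

In this regime the bound $\sqrt{D_2}$ from (1) is asymptotically exact. Taking $D=cN$ also shows that, for any fixed $\varepsilon<\sqrt2-1$, the additive term in Theorem 8 must be $\Omega(\sqrt N)$.

### 4.2. Prediction with Expert Advice

Let $\mathcal X$ be the probability simplex with $N\ge2$, and let $f_t\in[-1,1]^N$. No smoothing is needed here. We choose

- $\Phi(y)=\frac1\eta\ln\sum_{i=1}^Ne^{\eta y(i)}$.

The algorithm then performs multiplicative updates, with $x_t(i)\propto e^{\eta(y_t(i)-h_t(i))}$. The following is proved in Appendix C.5.

**Theorem 11** *If $F_\infty^k\le D$, then with suitable $\eta$ and $\varepsilon$, the regret of our algorithm is at most*

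$$\sqrt{2D\ln N}+241k^2\ln N.$$

*In particular, a deviation budget $D_\infty$ gives regret at most $\sqrt{D_\infty\ln N}+241\ln N$.*

The last leading constant is optimal. For $2n$ rounds, alternate between a vector of independent random signs and the zero vector, so that $D_\infty=2n$. Every algorithm has expected loss zero. Its expected regret is therefore the expected maximum of $N$ independent sums of $n$ signs. The ratio of this maximum to $\sqrt{2n\ln N}$ tends to one as $n\to\infty$ and then $N\to\infty$ (Cesa-Bianchi and Lugosi, 2006, Section 3.7).

## 5. General Convex Loss Functions

We now let the losses be convex and $\lambda$-smooth, meaning that

$$\|\nabla f_t(x)-\nabla f_t(x')\|_2\le\lambda\|x-x'\|_2\quad\text{for all }x,x'\in\mathcal X.$$

We keep the potential of Lemma 7 and change only the learning rate.

**Theorem 12** *Suppose that the losses are convex and $\lambda$-smooth, and that $F_2^k\le D$. Let*

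$$R=(1+\varepsilon)\sqrt D+86(N+\lambda)k^2/\varepsilon.$$

*With $\eta=1/R$, the linearized regret of our algorithm, and hence its regret, is at most $R$. On the unit ball, $N$ can be replaced by $3$.*

Linear losses belong to this class, so (6) also holds for smooth convex losses with any fixed $\lambda$.

The gradients that form $u_t$ are taken at different points, whereas (2) evaluates them at a common point. The next lemma charges the discrepancy to $Q$.

**Lemma 13** *For every filter $a$ of order $k$,*

$$\sum_{t=1}^T\|u_t\|_2^2\le(1+\varepsilon)D_2(a)+\frac{48\lambda^2k^3\eta}\varepsilon Q.$$

**Proof** Let $\bar x_t=\nabla\Phi(y_t)\in\mathcal X$. Fix $t\in[T]$ and $s=t-i\ge1$ with $0\le i\le k$. Then $x_s-\bar x_t=\bar Hd$, where $\bar H$ is the average Hessian on the segment from $y_t$ to $y_s-h_s$, and

$$d=\sum_{r=s}^{t-1}\ell_r-h_s.$$

This segment lies within distance $2k$ of $y_s$, so $\bar H\preceq(1+\delta)H_s$. Also $\bar H^2\preceq\eta\bar H$.

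The vector $d$ is a combination of $\ell_{s-k},\dots,\ell_{s+k-1}$ whose squared coefficients sum to at most $5k$. By the Cauchy–Schwarz inequality and (5),

$$\|x_s-\bar x_t\|_2^2\le\eta(1+\delta)\|d\|_{H_s}^2\le5k\eta(1+\delta)^2\sum_{r=s-k}^{s+k-1}q_r\le6k\eta\sum_{r=s-k}^{s+k-1}q_r.$$

Write $u_t=v_t+e_t$ with $v_t=\sum_ia_i\nabla f_{t-i}(\bar x_t)$. Smoothness and $\|a\|_2=1$ give

$$\|e_t\|_2^2\le\lambda^2\sum_{i=0}^{\min\{k,t-1\}}\|x_{t-i}-\bar x_t\|_2^2.$$

Summing over $t$,

$$\sum_{t=1}^T\|e_t\|_2^2\le\lambda^2(k+1)\cdot6k\eta\cdot2kQ\le24\lambda^2k^3\eta Q.$$

The lemma follows from $\|u_t\|_2^2\le(1+\varepsilon)\|v_t\|_2^2+\frac2\varepsilon\|e_t\|_2^2$ and $\sum_t\|v_t\|_2^2\le D_2(a)$. ■

**Proof of Theorem 12** Substitute Lemma 13, for the best filter, into Lemma 6. Since $\eta\lambda\le\varepsilon/(86k^2)$, the coefficient of $Q$ is at most

$$\frac{48\lambda^2k^3\eta^2}\varepsilon-\frac\varepsilon4\le0.$$

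By Lemma 7, the linearized regret is then at most

$$\frac R2+\frac1{2R}\Big((1+\varepsilon)^2D+\frac{7200N^2k^4}{\varepsilon^2}+\frac{114k^2}\varepsilon\Big)\le R.$$

On the ball, the same holds with $3$ in place of $N$. ■

We close with three consequences, proved in Appendix D. The first removes the tuning.

**Corollary 14** *There is an algorithm that knows only $\mathcal X$ and $\lambda$, uses one gradient per round, and has regret*

$$O\Big(\min_{k\ge1}\Big\{\sqrt{F_2^k}+(N+\lambda)k^2\Big\}\Big).$$

For linear losses, let $\hat f(\omega)=\sum_{t=1}^Tf_te^{\mathrm it\omega}$. By Parseval's identity,

$$D_2+\|f_T\|_2^2=\frac1\pi\int_0^\pi4\sin^2(\omega/2)\,\|\hat f(\omega)\|_2^2\,d\omega.$$

A small deviation thus requires little energy in every band away from frequency zero. Our bound needs only one such band.

**Corollary 15** *For linear losses, simultaneously for every interval $I\subseteq[0,\pi]$ of length $w>0$, the algorithm of Corollary 14 has regret*

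$$O\Bigg(\sqrt{\frac1w\int_I\|\hat f(\omega)\|_2^2\,d\omega}+\frac{N}{w^2}\ln^2\frac{8T}w\Bigg).$$

Finally, no choice of hints makes the guarantee (1) as strong as ours.

**Proposition 16** *Fix an integer $b\ge2$ and let $T=4^{bm}$ for an integer $m\ge1$. Let $g_1,\dots,g_T$ be arbitrary convex $\lambda$-smooth functions with gradients of norm at most one, let $g_t=0$ for $t\le0$, and put*

$$f_t=2^{-m}\sum_{j=0}^m\binom mjg_{t-j}.$$

*The algorithm of Corollary 14 has regret $O(4^b(N+\lambda)\ln^2T)$. For every deterministic rule that computes hints from past losses, there are linear $g_t$ for which $\sum_t\|\ell_t-h_t\|_2^2\ge T^{1-1/b}$.*

The exponent $0.49$ quoted earlier corresponds to $b=50$.

## Appendix A. Proof of Proposition 1 in Section 2

Put $\Delta=H'-H$, so that $|w^\top\Delta w|\le\delta\|w\|_H^2$ for every $w$. By polarization,

$$4|u^\top\Delta v|\le\delta\big(\|u+v\|_H^2+\|u-v\|_H^2\big)=2\delta\big(\|u\|_H^2+\|v\|_H^2\big).\qquad■$$

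## Appendix B. Proofs in Section 3

### B.1. Proof of Lemma 3

Taylor's theorem and stability give

$$\langle\ell_t,\nabla\Phi(y_t)\rangle\le\Phi(y_t)-\Phi(y_{t+1})+\frac{1+\delta}2q_t.$$

We have $x_t=\nabla\Phi(y_t)-\bar H_th_t$, where $\bar H_t=\int_0^1\nabla^2\Phi(y_t-\tau h_t)\,d\tau$. Because $\|h_t\|\le2k$, this matrix lies between $(1-\delta)H_t$ and $(1+\delta)H_t$. Proposition 1, inequality (5) and $|c_t(j)|\le2$ yield

$$-\ell_t^\top\bar H_th_t\le-\langle c_t,z_t\rangle+\delta\sum_{j=1}^k(q_t+2q_{t-j}).$$

Add the two inequalities and sum over $t$. The last terms total at most $3k\delta Q$. Since $-\sum_t\langle\ell_t,x^*\rangle=\langle x^*,y_{T+1}\rangle$, the potential and comparator terms total at most $W(\Phi)$. ■

### B.2. Proof of Lemma 4

This is the argument of Zinkevich (2003). Put $\alpha=\delta/\eta$. Projection onto the cube does not increase the distance to $c$, so

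$$2\alpha\langle c-c_t,z_t\rangle\le\|c-c_t\|_2^2-\|c-c_{t+1}\|_2^2+\alpha^2\|z_t\|_2^2.$$

Sum over $t$, using $\|c-c_1\|_2^2\le4k$ and $z_t(j)^2\le q_t\|\ell_{t-j}\|_{H_t}^2\le\eta q_t$. ■

## Appendix C. Proofs in Section 4

### C.1. Proof of Lemma 7

The function $\Psi$ is convex, and $\nabla\Psi(y)$ is the Euclidean projection of $\eta y$ onto $\mathcal X$. Hence $\nabla\Phi(y)=\mathbb E\,\nabla\Psi(y+Z)\in\mathcal X$.

The map $\nabla\Psi$ is $\eta$-Lipschitz. So $\nabla^2\Psi$ exists almost everywhere, is the weak derivative of $\nabla\Psi$, and satisfies $0\preceq\nabla^2\Psi\preceq\eta I$. Therefore

$$\nabla^2\Phi(y)=\int\nabla^2\Psi(w)\,p(w-y)\,dw.$$

This is continuous in $y$, being the convolution of a bounded function with an integrable one, and it is at most $\eta I$. If $\|y-y'\|_2\le2k$, then $p(w-y')\le e^{2k\kappa}p(w-y)$ for all $w$. This proves stability.

By Jensen's inequality, $\Phi(y)\ge\Psi(y)\ge\langle x^*,y\rangle-\frac1{2\eta}$. Since $\Psi(0)\le0$ and $\mathbb EZ=0$, smoothness of $\Psi$ gives $\Phi(0)\le\frac\eta2\mathbb E\|Z\|_2^2$. The length of $Z$ has a gamma distribution with shape $N$ and rate $\kappa$, so

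$$\mathbb E\|Z\|_2^2=\frac{N(N+1)}{\kappa^2}\le\frac{7200N^2k^4}{\varepsilon^2}.$$

This gives the bound on the penalty.

Now let $\mathcal X$ be the unit ball with $N>3$. The potential just constructed for the ball of $\mathbb R^3$ has the form $\varphi(\|y\|_2)$, where $\varphi$ is even and twice continuously differentiable. Use the same formula on $\mathbb R^N$. The result is twice continuously differentiable, and its gradient norms and penalty are those of the three-dimensional potential. Convexity and the two stability conditions each involve at most three vectors, so they follow by restricting to a three-dimensional subspace containing those vectors. ■

### C.2. Proof of the Last Claim of Theorem 8

We use the guarantee of the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). Let $\alpha,\beta\in(0,1)$, let $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma=(\Delta/\alpha)\sqrt{2\ln(2/\beta)}$, and let $\|y-y'\|_2\le\Delta$. Then for every measurable set $S$,

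$$\Pr[y'+Z\in S]\le e^\alpha\Pr[y+Z\in S]+\beta.$$

Take $\Delta=2k$, $\alpha=\delta/2$, $\mu=\varepsilon/(T+2k)^2$ and $\beta=\mu\delta$. Put $\Phi_0(y)=\mathbb E\,\Psi(y+Z)$. For a unit vector $v$, integrate the inequality over the level sets of the $[0,1]$-valued function $v^\top\nabla^2\Psi(\cdot)v/\eta$. This gives

$$\nabla^2\Phi_0(y')\preceq(1+\delta)\nabla^2\Phi_0(y)+\mu\delta\eta I.$$

It follows that $\Phi(y)=\Phi_0(y)+\frac{\mu\eta}2\|y\|_2^2$ is $(1+\varepsilon)\eta$-stable. As in Appendix C.1, $W(\Phi)\le\frac1{2\eta}+\frac\eta2N\sigma^2$.

Run Algorithm 1 with this potential and stability parameter, but play the feasible point $\nabla\Phi_0(y_t-h_t)$. The losses are linear, so the feedback is unchanged. The point played is within $\mu\eta(T+2k)$ of $x_t$, so the total loss changes by at most $\eta$. By Lemma 6, the regret is at most

$$\frac1{2\eta}+\frac\eta2\Big((1+\varepsilon)^2D+N\sigma^2+\frac{228k^2}\varepsilon+2\Big).$$

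Optimize $\eta$ and use $\sigma=O\big((k^2/\varepsilon)\sqrt{\ln(2kT/\varepsilon)}\big)$. ■

### C.3. Proof of Theorem 9

Both parts use orthogonal increments, as in Abernethy et al. (2008).

**(a)** Let $n$ be the largest integer with $n+n^{3/4}\le D$. For $t\le n$, let $f_t=\xi_tv_t$. Here the $\xi_t$ are independent random signs, and $v_t$ is a unit vector determined by the earlier signs and orthogonal to $\sum_{s<t}f_s$. All later losses are zero.

Then $\|\sum_tf_t\|_2=\sqrt n$, and the regret is $X=\sqrt n+\sum_t\xi_t\langle v_t,x_t\rangle$. Thus $\mathbb EX=\sqrt n$ and $\mathbb EX^2\le2n$. By (4),

$$D_2(a)\le n+2\sum_{t=1}^n\xi_t\Big\langle v_t,\sum_{j=1}^k\rho_jf_{t-j}\Big\rangle.$$

The second term is a martingale with increments of size at most $2k$. By Chebyshev's inequality, $\Pr[D_2(a)>D]\le4k^2/\sqrt n$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\big[X\,\mathbf 1\{D_2(a)\le D\}\big]\ge\sqrt n-3kn^{1/4}=\sqrt D-O(kD^{1/4}).$$

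If this is positive, some admissible sequence has at least this expected regret. Otherwise the zero sequence suffices.

**(b)** Put $n=\lceil D\rceil$. Use the construction above inside $\mathbb R^{N-1}\times\{0\}$, with vectors of length $\sqrt{D/n}$. Since $N-1\ge k+2$, each $v_t$ can also be chosen orthogonal to the previous $k$ losses. The expected regret is $\sqrt D$, and the autocorrelation matrix is always $DI$.

We append a deterministic sequence along the last coordinate. This leaves the regret unchanged and adds its own autocorrelation matrix to $DI$. So it suffices to realize $\Gamma-DI$ by a finite scalar sequence with entries in $[-1,1]$.

Let $K\subseteq\mathbb R^{k+1}$ be the set of vectors $(\sum_tg_tg_{t-j})_{j=0}^k$ arising from such sequences. It is closed under addition, by concatenating sequences with $k$ zeros between them. It is also closed under multiplication by numbers in $[0,1]$. Hence it is a convex cone.

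Suppose that the first row $r$ of $\Gamma-DI$ is not in $K$. Then some $b\ne0$ satisfies $\langle b,r\rangle\le0$ and $\langle b,r'\rangle\ge0$ for all $r'\in K$. The sequences $(\cos\omega t)_{t\in[M]}$ and $(\sin\omega t)_{t\in[M]}$ together show that $((M-j)\cos j\omega)_{j=0}^k\in K$ for $M>k$. Letting $M\to\infty$ gives $\sum_jb_j\cos j\omega\ge0$ for all $\omega$.

By the Fejér–Riesz theorem, this nonnegative cosine polynomial equals $|\sum_{j=0}^ka_je^{\mathrm ij\omega}|^2$ for a real vector $a\ne0$. Comparing coefficients gives $\langle b,r\rangle=a^\top(\Gamma-DI)a>0$, a contradiction. ■

### C.4. Proof of Theorem 10

We construct a random sequence of gains for one coordinate, called an episode. Its large jumps are charged to the deviation only once, because the gain returns to zero slowly afterwards. The return is predictable, but it is negative, so a player restricted to nonnegative coordinates cannot profit from it.

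**One episode.** Fix an integer $M\ge2$, and put $\theta=1/M$ and $r=1+\theta$. Choose $n$ with $10r^{-n}\le\theta$, and let $w_j=r^{j-n}$.

The first gain is $g_0=\pm w_0$ with equal probabilities. If it is negative, all later gains are zero. Otherwise, for $j=1,\dots,n$ and until a crash occurs, let

$$g_j=\begin{cases}\theta w_{j-1}&\text{with probability }1/r,\\-w_{j-1}&\text{with probability }\theta/r\quad\text{(a crash)}.\end{cases}$$

After a crash, the gain returns to zero in $M$ equal steps. All remaining gains are zero. We give each episode length $n+M+1$, so that it ends with a zero. Every gain lies in $[-1,1]$ and has nonpositive conditional mean.

Let $s$ be the positive part of the total gain. It equals $1$ if $g_0>0$ and no crash occurs, and it equals $0$ otherwise. Hence $\mathbb Es^2=p$, where $p=w_0/2$.

Let $d$ be the deviation of the episode, starting from zero. We bound its expectation in three parts.

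- The first two squared differences total at most $5w_0^2\le\theta p$.
- Step $j$ is reached with probability $\frac12r^{-(j-1)}=p/w_{j-1}$. Given this, for $j\ge2$ the mean of $(g_j-g_{j-1})^2$ is at most $(\theta^2+\theta r)w_{j-1}^2$. For $j\ge1$, the return from a crash at step $j$ adds at most $\theta^2w_{j-1}^2$ in expectation. Since $\sum_{j=1}^n\theta w_{j-1}\le1$, these terms total at most $(1+3\theta)p$.
- If step $n$ is passed without a crash, the final drop to zero costs at most $\theta^2$. This contributes at most $\theta p$.

Thus $\mathbb Ed\le(1+5\theta)p$. Moreover, $d$ is bounded by a constant $d_{\max}$ that depends only on $M$ and $n$.

**The loss sequence.** Put $D_0=(1+6\theta)pN$. Run independent episodes on coordinates $1,\dots,N$ in turn, with losses equal to the negated gains. If less than $d_{\max}$ of the budget $D_0$ remains before an episode, use zero losses from then on. This ensures $D_2\le D_0$.

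The player's expected loss is nonnegative, because its coordinates are nonnegative. The best fixed point has loss $-\sqrt{\sum_is_i^2}$, where the sum is over the episodes that were run. By the law of large numbers, with probability tending to one as $N\to\infty$, all $N$ episodes are run and $\sum_is_i^2\ge(1-\theta)pN$. The expected regret is therefore at least

$$(1-o(1))\sqrt{\frac{1-\theta}{1+6\theta}\,D_0}.$$

For large enough $M$, and then large enough $N$, this exceeds $(1-\gamma)\sqrt{D_0}$. For $D\le D_0$, multiply all losses by $\sqrt{D/D_0}$. ■

### C.5. Proof of Theorem 11

Take

$$\eta=\min\Big\{\sqrt{\frac{2\ln N}D},\ \frac1{120k^2}\Big\},\qquad\varepsilon=120k^2\eta,$$

so that $\kappa=2\eta$. The vector $x=\nabla\Phi(y)$ lies in the simplex, and

$$v^\top\nabla^2\Phi(y)v=\eta\min_{c\in\mathbb R}\sum_ix(i)(v(i)-c)^2\le\eta\|v\|_\infty^2.$$

Moving $y$ by at most $2k$ in the $L_\infty$-norm multiplies each $x(i)$ by at most $e^{4k\eta}\le1+\delta$. The formula above then shows that $\Phi$ is $\eta$-stable. Also $W(\Phi)\le(\ln N)/\eta$, since $\Phi(y)\ge\max_iy(i)$. By Lemma 6, the regret is at most

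$$\frac{\ln N}\eta+\frac{\eta D}2+60k^2\eta^2D+\frac{57}{120}.$$

The first two terms total at most $\sqrt{2D\ln N}+120k^2\ln N$. The third is at most $120k^2\ln N$, and the fourth is less than $\ln N$. ■

## Appendix D. Proofs in Section 5

### D.1. Proof of Corollary 14

Let $B_0=86(N+\lambda)$ and use epochs with scales $B=B_0,2B_0,4B_0,\dots$. In each epoch, restart the algorithm of Theorem 12 with $\varepsilon=1$, $D=4B^2$ and order $\lfloor\sqrt{B/B_0}\rfloor$. With these parameters, the bound in that theorem is at most $5B$.

End the epoch as soon as its linearized regret, which the player can compute, exceeds $5B$. One round adds at most $2$, so every epoch has linearized regret at most $6B$.

Fix $k$ and let $B^*=\max\{\sqrt{F_2^k},B_0k^2\}$. An epoch with $B\ge B^*$ has order at least $k$, so it admits the best filter of order $k$, padded with zeros. Restarting changes only the first $k$ terms of that filter's deviation within the epoch, and each changed term is at most $k$. The deviation within the epoch is thus at most $F_2^k+k^2\le4B^2$.

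Theorem 12 applies to every prefix of such an epoch, so the epoch never ends. The last scale is therefore at most $2B^*$, and the total regret is at most $24B^*$. ■

### D.2. Proof of Corollary 15

Let $n=\lceil8\pi/w\rceil$, $m=\lceil\log_2(nT)\rceil$ and $k=m(n-1)$. Consider

$$K_0(\omega)=\Big|\frac1n\sum_{j=0}^{n-1}e^{\mathrm ij\omega}\Big|^{2m}.$$

This is the squared modulus of a polynomial whose $k+1$ coefficients sum to one, so its mean is at least $1/(k+1)$. For $w/4\le|\omega|\le\pi$, it is at most $(\pi/(n|\omega|))^{2m}\le4^{-m}$. Let $K$ be $K_0$ divided by its mean. On the same range, $K\le mn4^{-m}\le1/T$.

Let $I'$ be the middle half of $I$. Define $P(\omega)=\mathbb E\,K(\omega-\nu)$, with $\nu$ uniform on $I'\cup(-I')$. Then $P$ is a nonnegative cosine polynomial of degree at most $k$ and mean one. It is at most $2\pi/w$ everywhere, and at most $1/T$ on $[-\pi,\pi]$ outside $I\cup(-I)$.

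By the Fejér–Riesz theorem, $P(\omega)=|\sum_ja_je^{\mathrm ij\omega}|^2$ for a filter $a$ of order $k$. Parseval's identity and $\sum_t\|f_t\|_2^2\le T$ give

$$D_2(a)\le\frac1{2\pi}\int_{-\pi}^\pi P(\omega)\|\hat f(\omega)\|_2^2\,d\omega\le\frac2w\int_I\|\hat f(\omega)\|_2^2\,d\omega+1.$$

Apply Corollary 14, noting that $k=O(w^{-1}\ln(8T/w))$. ■

### D.3. Proof of Proposition 16

Put $n=2^b$ and

$$A(z)=\Big(\sum_{j=0}^{n-1}(-z)^j\Big)^m,$$

which has degree $k=m(n-1)$. Since $A(-1)=n^m$, its coefficient vector has Euclidean norm at least $n^m/\sqrt{k+1}$. Let $a$ be that vector after normalization.

Applying the coefficients of $A$ to the sequence $(f_t)$ is the same as applying to $(g_t)$ the coefficients of

$$A(z)\Big(\frac{1+z}2\Big)^m=\Big(\frac{1-z^n}2\Big)^m.$$

The absolute values of the latter coefficients sum to one. Hence $D_2(a)\le(k+1)n^{-2m}T=k+1$, and Corollary 14 gives the regret bound.

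For the second claim, fix a unit vector $v$ and take $g_t=\pm v$. Given the past, the two possible values of $f_t$ are at distance $2^{1-m}$. One of them is therefore at distance at least $2^{-m}$ from $h_t$. Choosing it in every round gives a total squared error of at least $4^{-m}T=T^{1-1/b}$. ■
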